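# Rank Learning from Noisy Comparisons on Arbitrary Graphs: Near-Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a ranking of $n$ items from pairwise comparisons whose outcomes are flipped at random, with no assumption on which pairs are compared. Suppose each outcome is correct with probability $(1+\gamma)/2$. Then $\widetilde O(n/(\gamma^2\alpha))$ comparisons suffice statistically to reach error $\alpha$ under any distribution on pairs. However, the known polynomial-time methods lose a factor of $\min\{1/\alpha,n\}$ for general distributions. We close this gap up to logarithmic factors. Our algorithm is a noisy form of topological sorting that tests each item through debiased counts of paths of length two. It allows a different known flipping probability for every comparison, or one unknown common probability. A lower bound shows that it is minimax optimal, up to logarithmic factors, on each comparison graph with bounded information per pair. The same rate follows for halfspaces over $2$-sparse sign vectors. For $3$-sparse vectors, we show that this rate is unattainable in polynomial time under the hypergraphic planted clique conjecture.

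## 1 Introduction

Pairwise comparisons are used to rank players, products, and the outputs of language models. The analyst seldom controls which pairs are compared. Players meet within leagues, and customers see products chosen by an earlier system. The resulting comparison graph can be irregular and strongly correlated with the ranking itself.

The outcomes are also noisy. In the simplest model, there is an unknown ranking of $n$ items, and the $L$ reports are independent with
$$\mathbb P(\text{report } l \text{ agrees with the ranking})=\frac{1+\gamma_l}{2},\qquad l=1,\dots,L. \tag{1}$$
When all $\gamma_l$ equal $\gamma$, this is random classification noise (Angluin and Laird, 1988), and the task is known as noisy sorting (Braverman and Mossel, 2008). Unequal values arise when respondents apply randomized response (Warner, 1965) with personal privacy levels $\epsilon_l$, in which case $\gamma_l=\tanh(\epsilon_l/2)$.

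Suppose the pairs are drawn from an unknown distribution, and we want to order a new pair incorrectly with probability at most $\alpha$. Empirical risk minimization needs only $\widetilde O(n/(\gamma^2\alpha))$ comparisons, but it requires solving a minimum feedback arc set problem. Efficient algorithms with this rate are known for uniformly sampled pairs, and Mao, Weed and Rigollet (2018) leave sharper rates for more complex sampling designs open. For arbitrary distributions, the best polynomial-time guarantee we know of is
$$\widetilde O\Big(\frac1{\gamma^2}\min\Big\{\frac{n}{\alpha^2},\frac{n^2}{\alpha}\Big\}\Big). \tag{2}$$
The first term follows from Hazan, Kale and Shalev-Shwartz (2012), and the second comes from a separate majority vote on each pair. One might expect the gap to be inherent. Rankings are halfspaces, and for large-margin halfspaces with random classification noise, statistical query algorithms need a quadratic dependence on $1/\alpha$ (Diakonikolas et al., 2023).

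We show that there is no such gap for rankings. Our contributions are as follows.

1. We give a polynomial-time algorithm for every fixed comparison graph. If comparison $l$ has weight $\gamma_l^2$, the comparisons it orders incorrectly have total weight $\widetilde O(n)$, however large $L$ is. We also prove a lower bound for each individual graph with bounded weight per pair.
2. We obtain the distribution-free error $\widetilde O(n/\sum_l\gamma_l^2)$. For a common $\gamma$, which may be unknown, this replaces (2) by $\widetilde O(n/(\gamma^2\alpha))$. The output is a ranking.
3. We extend this rate to halfspaces over $2$-sparse sign vectors. Under a standard hardness conjecture, it does not extend to $3$-sparse vectors.

### 1.1 Related Work

**Noisy Sorting under Uniform Designs.** Braverman and Mossel (2008) treat the complete graph in time $n^{O(\gamma^{-4})}$. Geissmann et al. (2025) reach time $O(n\log n)$ when the flipping probability is below $1/4$. Mao, Weed and Rigollet (2018) determine the minimax Kendall tau rate for uniformly sampled pairs, and give a near-optimal multistage algorithm for constant $\gamma$. Graf, Carpentier and Verzelen (2024) obtain near-optimal polynomial-time rates for level sets of bi-isotonic matrices, again under uniform sampling. Xu, Sun and Cheng (2024) study parametric comparison models on random graphs under personalized randomized response. We use their debiasing step and their weights $\gamma_l^2$.

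**Arbitrary Designs and Computational Gaps.** Hazan, Kale and Shalev-Shwartz (2012) predict pairwise outcomes efficiently with regret $O(\sqrt{nL\log^3n})$ against the best ranking. Makarychev, Makarychev and Vijayaraghavan (2013) start from an arbitrary acyclic graph with randomly flipped edges. For any fixed $\eta>0$, they find a feedback arc set of cost $(1+\eta)\mathrm{OPT}+n\,\mathrm{polylog}\,n$. These are the closest earlier results. Both tolerate noise more general than (1), but both leave an excess error that grows polynomially with $L$. Pananjady et al. (2020) show that estimation over all pairs can be impossible under worst-case designs, so we measure error under the design itself. Daniely, Linial and Shalev-Shwartz (2013) separate $2$-sparse from $3$-sparse halfspaces in the agnostic model, through the dependence on $n$. Our separation holds under random classification noise, at small target error.

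### 1.2 Paper Organization

Section 2 defines the model and the loss. Section 3 develops the algorithm, and Section 4 states its guarantees and the lower bounds. Limitations and all proofs appear in the supplementary materials.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $I(\cdot)$ denotes an indicator. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The symbol $\widetilde O$ hides polylogarithmic factors in all parameters. Throughout, $n\ge3$ and $\delta\in(0,1/4)$.

## 2 Preliminaries on the Noisy Comparison Model

Let $\prec$ be an unknown linear order on $[n]$. Comparison $l$ involves two distinct items $(i_l,j_l)$, and pairs may repeat. Put $s_l=1$ if $i_l\prec j_l$, and $s_l=-1$ otherwise. We observe independent $Y_l\in\{\pm1\}$ with $\mathbb EY_l=\gamma_ls_l$, where $\gamma_l\in(0,1]$. Unless stated otherwise, the pairs are fixed and the $\gamma_l$ are known.

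Define
$$H_{ij}=\sum_{l:\{i_l,j_l\}=\{i,j\}}\gamma_l^2,\qquad d_i=\sum_jH_{ij},\qquad G=\sum_l\gamma_l^2,\qquad \nu=\sum_i\min\{d_i,1\}.$$
We call $H_{ij}$ the weight of the pair $\{i,j\}$. The total weight $G$ is the effective sample size, and $\nu\le n$ is the effective number of items.

An *orientation* $o$ declares, for each compared pair, which item comes first. Every ranking induces an orientation. The loss of an orientation is
$$\mathcal E(o)=\sum_{\{i,j\}}H_{ij}\,I\big(o\text{ disagrees with}\prec\text{on }\{i,j\}\big).$$

## 3 Debiased Peeling

### 3.1 Independent Debiased Copies

The algorithm makes several passes over the data, and each pass needs fresh noise. A report can be split into weaker independent reports. This is an instance of the fact that randomized response can be post-processed into any equally private channel with binary input (Kairouz, Oh and Viswanath, 2015).

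**Lemma 1.** *For any integer $k\ge1$, one can generate from the reports, in polynomial time, variables $z_l^{(t)}\in\{\pm1\}$ for $l\in[L]$ and $t\in[k]$. They are mutually independent and satisfy $\mathbb Ez_l^{(t)}=\gamma_ls_l/k$.*

Let $\chi_l(i,j)$ equal $1$ if $(i_l,j_l)=(i,j)$, equal $-1$ if $(i_l,j_l)=(j,i)$, and equal $0$ otherwise. We debias each copy and weight it by $\gamma_l^2$, as in Xu, Sun and Cheng (2024):
$$\widehat A^{(t)}_{ij}=\frac{H_{ij}}2+\frac k2\sum_l\gamma_lz_l^{(t)}\chi_l(i,j),\qquad A_{ij}=\mathbb E\widehat A^{(t)}_{ij}=H_{ij}I(i\prec j).$$
The noise matrix $W^{(t)}=\widehat A^{(t)}-A$ is skew-symmetric. Its entries are independent across unordered pairs and across $t$. By Hoeffding's lemma,
$$\mathbb E\exp\big(\lambda W^{(t)}_{ij}\big)\le\exp\big(\lambda^2k^2H_{ij}/8\big)\quad\text{for all }\lambda\in\mathbb R. \tag{3}$$

Fix $\Lambda\ge1$ and put $\tau=k\sqrt{2\Lambda}$. For a pair $e=\{i,j\}$ with $i<j$, write $W_e=W_{ij}$ and $H_e=H_{ij}$. For coefficients $c=(c_e)$, let $\|c\|_H^2=\sum_ec_e^2H_e$. The next lemma controls sums over adaptively chosen pairs, provided that each pair is chosen before its noise is seen.

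**Lemma 2.** *Let $W=W^{(t)}$, let $\mathcal G$ be a $\sigma$-field independent of $W$, and let $c$ be $\mathcal G$-measurable. Let $e_1,e_2,\dots$ be distinct pairs such that $e_s$ is determined by $\mathcal G$ and $W_{e_1},\dots,W_{e_{s-1}}$. Then, with probability at least $1-2e^{-\Lambda}$,*
$$\max_s\Big|\sum_{r\le s}c_{e_r}W_{e_r}\Big|\le\frac\tau2\|c\|_H .$$

### 3.2 Insufficiency of One-Step Peeling

The algorithm works in rounds. A round receives a set $\mathcal U$ of undecided pairs of positive weight. It also receives four copies that are independent of $\mathcal U$, which we number $1$ to $4$. *Within a round, the matrices $H$, $A$, $\widehat A^{(t)}$ and $W^{(t)}$ are set to zero outside $\mathcal U$.* Let $D_i=\sum_jH_{ij}$ be the resulting degrees, and let $V=\{i:D_i>0\}$.

Topological sorting repeatedly removes an item that has no remaining predecessor (Kahn, 1962). For $S\subseteq V$ and $j\in S$, we define the weight of the remaining predecessors of $j$ and its estimate:
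$$\Phi_j(S)=\sum_{i\in S}A_{ij},\qquad \widehat\Phi_j(S)=\sum_{i\in V}\widehat A^{(1)}_{ij}-\sum_{i\in V\setminus S}\widehat A^{(2)}_{ij}.$$
The estimate is a total minus a correction. An entry of copy 2 is therefore read only after one of its items has been removed, so Lemma 2 applies.

**First pass.** Start with $S=V$. Repeatedly remove an item $j\in S$ that minimizes $\widehat\Phi_j(S)-\tau\sqrt{D_j}$. Let $\sigma(j)$ be the step at which $j$ is removed.

The order $\sigma$ proposes an orientation. We record the proposed pairs and the incorrect ones among them:
$$F_{ij}=H_{ij}I\big(\sigma(i)<\sigma(j)\big),\qquad X_{ij}=F_{ij}I(j\prec i).$$

**Lemma 3.** *With probability at least $1-4ne^{-\Lambda}$, we have $\sum_jX_{ij}\le2\tau\sqrt{D_i}$ for every $i\in V$.*

Summing over $i$ gives a loss of order $\tau\sqrt{nG}$, which corresponds to the first term in (2). The following example shows why tests on single items stop there.

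**Example 1.** Split the items into four groups of size $q=n/4$, ordered as $I_1\prec J_1\prec I_2\prec J_2$. Give weight $1$ to all pairs in $I_1\times J_1$, $I_1\times J_2$ and $I_2\times J_2$. Also give weight $1$ to the edges of an $h$-regular bipartite graph between $I_2$ and $J_1$, where $1\ll h\ll\sqrt n$. The order $I_1,I_2,J_1,J_2$ has loss $hq\gg n$. Yet each item is involved in at most $h$ errors, which is far below the noise of order $\sqrt n$ in its win count.

### 3.3 Two-Step Peeling

Errors that are invisible at one item can become visible when averaged over a neighborhood. Define
$$\Psi_j(S)=\sum_{i\in V}\frac{F_{ij}}{D_i}\sum_{u\in S}X_{iu},\qquad b_j=\sum_{i\in V}\frac{2\tau}{\sqrt{D_i}}X_{ij},\qquad \mu_j=\sum_{i\in V}\frac{F_{ij}}{D_i}.$$
The quantity $\Psi_j(S)$ counts paths $u\to i\to j$ that start in $S$, follow an incorrectly proposed pair in its true direction, and then follow a proposed pair. In Example 1, $\Psi_j(V)$ is about $h$ for $j\in J_2$ and at most $4$ for $j\in J_1$. It can be estimated with standard deviation $O(k)$, so the two groups can be told apart once $h$ exceeds a polylogarithmic factor.

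Put $\widehat X^{(t)}_{ij}=\widehat A^{(t)}_{ji}I(F_{ij}>0)$ for $t=3,4$. Given the first pass, these are unbiased for $X_{ij}$. Define
$$\widehat\Psi_j(S)=\sum_{i\in V}\frac{F_{ij}}{D_i}\Big(\sum_{u\in V}\widehat X^{(3)}_{iu}-\sum_{u\in V\setminus S}\widehat X^{(4)}_{iu}\Big),\qquad \widehat b_j=\sum_{i\in V}\frac{2\tau}{\sqrt{D_i}}\widehat X^{(3)}_{ij}.$$

**Second pass.** Start again with $S=V$. Repeatedly remove an item $j\in S$ that minimizes $\widehat\Psi_j(S)-\widehat b_j-2\tau^2\sqrt{\mu_j}$. Let $\rho(j)$ be the step at which $j$ is removed.

The order $\rho$ need not be an accurate ranking. Its purpose is to place the incorrect entries of each row of $F$ near the start of that row.

**Commitment.** For each $(i,u)$ with $F_{iu}>0$, let
$$C_{iu}=\sum_{j:\rho(j)\le\rho(u)}F_{ij}.$$
If $C_{iu}\ge D_i/4$, declare that $i$ precedes $u$, and remove $\{i,u\}$ from $\mathcal U$.

**Lemma 4.** *Suppose $H_{ij}\le\tau^2$ on $\mathcal U$. A round always decides at least half of the weight of $\mathcal U$. With probability at least $1-10ne^{-\Lambda}$, the pairs that it decides incorrectly have total weight at most $32\tau^2|V|$.*

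The error bound in Lemma 4 does not depend on the weight of $\mathcal U$. We can therefore repeat the round on the undecided pairs. This pattern of deciding some examples and recursing on the rest is familiar from learning with comparison queries (Kane et al., 2017).

**Algorithm 1.** Set $R=\lceil\log_2(2+G/\nu)\rceil$, $k=4R$, $\Lambda=\log(5n^2R/\delta)$ and $\tau=k\sqrt{2\Lambda}$.

1. Generate $k$ copies by Lemma 1.
2. Orient arbitrarily every pair that contains an item with $d_i<1$.
3. For every other pair with $H_{ij}>\tau^2$, put $i$ before $j$ if $\widehat A^{(1)}_{ij}>H_{ij}/2$, breaking ties arbitrarily.
4. Let $\mathcal U$ consist of the remaining compared pairs. Run $R$ rounds, using copies $4r-3,\dots,4r$ in round $r$.
5. Orient the pairs still in $\mathcal U$ arbitrarily, and call the full orientation $\widehat o$.
6. Regard $\widehat o$ as a directed graph with weights $H_{ij}$. Delete an approximately minimum feedback arc set, and return a topological order $\widehat\pi$ of what remains.

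Step 6 uses the following result of Even et al. (1998), which builds on Seymour (1995). In a directed graph with $n$ vertices and nonnegative arc weights, a feedback arc set of weight $O(\log n\log\log n)$ times the minimum can be found in polynomial time. Each round in Step 4 takes $O(n^3)$ arithmetic operations.

## 4 Near-Optimal Rank Learning

### 4.1 Fixed Comparison Graphs

**Theorem 1.** *For every order, every list of pairs, and all $\gamma_1,\dots,\gamma_L$, Algorithm 1 satisfies*
$$\mathcal E(\widehat o)\lesssim\nu\,\log\frac{nL}{\delta}\,\log^3\Big(2+\frac G\nu\Big)\quad\text{and}\quad \mathcal E(\widehat\pi)\lesssim\log n\,\log\log n\cdot\mathcal E(\widehat o)$$
*with probability at least $1-\delta$. In particular, $\mathcal E(\widehat\pi)\lesssim B$, where*
$$B=n\,\log n\,\log\log n\,\log\frac{nL}{\delta}\,\log^3\Big(2+\frac Gn\Big).$$

Theorem 1 requires no regularity, expansion or connectivity. For constant $\gamma$ and an arbitrary dense graph, it gives $\widetilde O(n)$ misordered pairs, whereas the rate $\sqrt{nL}$ gives $n^{3/2}$. The next result shows that $\nu$ is the right quantity for each graph.

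**Theorem 2.** *Fix any design with $\gamma_l\le1/2$ for all $l$ and $H_{ij}\le1$ for all pairs. Every estimator $\widehat o$, regardless of its running time, satisfies*
$$\max_{\prec}\ \mathbb E\,\mathcal E(\widehat o)\gtrsim\nu .$$

Thus Algorithm 1, run with $\delta=1/(5L)$, is minimax optimal up to logarithmic factors on every such design. Some bound on $H_{ij}$ is needed in Theorem 2, because a heavily repeated pair can be oriented with exponentially small error.

### 4.2 Distribution-Free Learning

For a distribution $\mathcal D$ on pairs, let $\mathrm{err}_{\mathcal D}(\pi)$ be the probability that the ranking $\pi$ misorders a pair drawn from $\mathcal D$.

**Theorem 3.** *Let the pairs be drawn independently from an unknown $\mathcal D$, with $\gamma_1,\dots,\gamma_L$ fixed. With probability at least $1-\delta$, every ranking $\pi$ satisfies*
$$\mathrm{err}_{\mathcal D}(\pi)\le\frac{2\mathcal E(\pi)+2\log(n!/\delta)}{G}.$$
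*Consequently, with probability at least $1-2\delta$, Algorithm 1 satisfies $\mathrm{err}_{\mathcal D}(\widehat\pi)\lesssim B/G$.*

For a common $\gamma$, this gives the sample complexity $\widetilde O(n/(\gamma^2\alpha))$. Up to logarithmic factors, it matches the lower bound that Mao, Weed and Rigollet (2018, Theorem 1) prove for uniform $\mathcal D$. Under randomized response, the error is $\widetilde O\big(n/\sum_l\tanh^2(\epsilon_l/2)\big)$.

### 4.3 Unknown Noise Level

Suppose now that $\gamma_l=\gamma\omega_l$, where the $\omega_l\in(0,1]$ are known and $\gamma\in(0,1]$ is not. This covers an unknown common error rate followed by personalized randomized response. Run Algorithm 1 once for each guess $\gamma'\in\{1/L,2/L,\dots,1\}$. Among the resulting rankings, let $\widetilde\pi$ minimize
$$Q(\pi)=\sum_l\omega_l\,I(\pi\text{ contradicts }Y_l).$$

**Theorem 4.** *With probability at least $1-4\delta$,*
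$$\mathcal E(\widetilde\pi)\lesssim B\quad\text{and}\quad Q(\widetilde\pi)-\min_\pi Q(\pi)\lesssim B/\gamma,$$
*where the minimum is over all rankings.*

By Theorem 3, $\widetilde\pi$ has the same distribution-free rate as $\widehat\pi$. When all $\omega_l=1$, the second bound gives a feedback arc set of cost $\mathrm{OPT}+\widetilde O(n/\gamma)$. For purely random flips, this removes the factor $1+\eta$ from the guarantee of Makarychev, Makarychev and Vijayaraghavan (2013).

### 4.4 Halfspaces over Sparse Vectors

Let $\mathcal H_{n,s}$ be the class of functions $\mathrm{sign}(\langle w,x\rangle+w_0)$ on vectors $x\in\{-1,0,1\}^n$ with at most $s$ nonzero entries. Examples come from an arbitrary distribution, and each label is independently correct with probability $(1+\gamma)/2$. A learner may output any hypothesis that can be evaluated in polynomial time. Its error is the probability of disagreeing with the target function.

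Our hardness result uses the hypergraphic planted clique conjecture (see Luo and Zhang, 2020) in the following form.

**Assumption 1.** Consider a random $3$-uniform hypergraph on $[n]$ in which each triple is present independently with probability $1/2$. No randomized polynomial-time test distinguishes it from the same hypergraph with a clique planted on a random set of $\lceil n^{0.49}\rceil$ vertices, with the two error probabilities summing to less than $1/2$ for all large $n$.

**Theorem 5.** *(i) The class $\mathcal H_{n,2}$ can be learned in polynomial time to error $\alpha$, with probability $1-\delta$, from $\widetilde O(n/(\gamma^2\alpha))$ examples.*

*(ii) Under Assumption 1, for $\gamma=1/45$, no polynomial-time algorithm learns $\mathcal H_{n,3}$ to error $\alpha$, with probability $2/3$, from $O((n/\alpha)^{1.1})$ examples.*

Both classes have VC dimension at most $n+1$. Hence the difference between the two parts is computational.

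## References

Angluin, D. and Laird, P. (1988). Learning from noisy examples. *Machine Learning*, 2:343–370.

Braverman, M. and Mossel, E. (2008). Noisy sorting without resampling. In *SODA*.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *COLT*.

Even, G., Naor, J., Schieber, B., and Sudan, M. (1998). Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20:151–174.

Geissmann, B., Leucci, S., Liu, C.-H., and Penna, P. (2025). An optimal sorting algorithm for persistent random comparison faults. arXiv:2508.19785.

Graf, M., Carpentier, A., and Verzelen, N. (2024). Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.

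Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. In *COLT*.

Kahn, A. B. (1962). Topological sorting of large networks. *Communications of the ACM*, 5:558–562.

Kairouz, P., Oh, S., and Viswanath, P. (2015). The composition theorem for differential privacy. In *ICML*.

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. In *FOCS*.

Luo, Y. and Zhang, A. R. (2020). Open problem: Average-case hardness of hypergraphic planted clique detection. In *COLT*.

Makarychev, K., Makarychev, Y., and Vijayaraghavan, A. (2013). Sorting noisy data with partial information. In *ITCS*.

Mao, C., Weed, J., and Rigollet, P. (2018). Minimax rates and efficient algorithms for noisy sorting. In *ALT*. arXiv:1710.10388.

Pananjady, A., Mao, C., Muthukumar, V., Wainwright, M. J., and Courtade, T. A. (2020). Worst-case versus average-case design for estimation from partial pairwise comparisons. *Annals of Statistics*, 48:1072–1097.

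Seymour, P. D. (1995). Packing directed circuits fractionally. *Combinatorica*, 15:281–288.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60:63–69.

Xu, S., Sun, W. W., and Cheng, G. (2024). Rate-optimal rank aggregation with private pairwise rankings. arXiv:2402.16792.

---

# Supplementary Materials

## S.1 Summary and Extensions

Under model (1), rankings can be learned in polynomial time at the statistical rate, up to logarithmic factors, for every design. Two limitations remain.

First, we do not determine the optimal logarithmic factors. One factor of $R$ in Theorem 1 comes from the number of rounds, and two come from splitting the reports.

Second, the method needs unbiased estimates. It does not cover Massart noise, where only an upper bound on each flipping probability is known. It also does not cover an adversary who corrects some of the flips. We leave open whether the same rate is efficiently attainable on arbitrary graphs in those models.

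## S.2 Proof

We prove the theorems from the lemmas in Section S.2.1, and then prove the lemmas in Section S.2.2.

### S.2.1 Proof of All Theorems

**Proof of Theorem 1.** We bound the loss from each step of Algorithm 1.

The pairs oriented in Step 2 have total weight at most $\sum_{i:d_i<1}d_i\le\nu$. All later steps involve only items with $d_i\ge1$. There are at most $\nu$ of these, so $|V|\le\nu$ in every round.

For a pair in Step 3, Lemma 2 with a single pair gives
$$|W^{(1)}_{ij}|\le\frac\tau2\sqrt{H_{ij}}<\frac{H_{ij}}2$$
with probability at least $1-2e^{-\Lambda}$. Since $A_{ij}\in\{0,H_{ij}\}$, the pair is then oriented correctly.

The initial set $\mathcal U$ depends only on the design. The set given to round $r$ depends only on the design and the first $4(r-1)$ copies. Hence Lemma 4 applies to every round. The weight left for Step 5 is at most $2^{-R}G\le\nu$.

The total failure probability is at most $(n^2+10nR)e^{-\Lambda}\le5n^2Re^{-\Lambda}=\delta$. Outside the failure event, using $\tau^2=32R^2\Lambda$,
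$$\mathcal E(\widehat o)\le2\nu+32R\tau^2\nu=(2+1024R^3\Lambda)\,\nu .$$
Either $\nu\ge1$ or $\nu=2G$, so $G/\nu\le L$. It follows that $\Lambda\lesssim\log(nL/\delta)$, which proves the first bound.

The incorrect arcs of $\widehat o$ form a feedback arc set of weight $\mathcal E(\widehat o)$. Step 6 therefore deletes weight $O(\log n\log\log n)\,\mathcal E(\widehat o)$. Any pair misordered by $\widehat\pi$ is either incorrect in $\widehat o$ or deleted. This proves the second bound.

Finally, $\log(2+G/\nu)\le\log(2+G/n)+\log(n/\nu)$ and $\nu\log^3(n/\nu)\lesssim n$. These give $\mathcal E(\widehat\pi)\lesssim B$. ∎

**Proof of Theorem 2.** Draw independent uniform scores $\theta_1,\dots,\theta_n\in[0,1]$, and order the items by score. Let $\mathcal E_i$ be the weight of the misoriented pairs that contain $i$, so that $\mathcal E=\frac12\sum_i\mathcal E_i$. We bound the Bayes risk of each $\mathcal E_i$ from below.

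Fix $i$ with $d_i>0$, and divide $[0,1]$ into $q=\lceil d_i\rceil$ equal cells. Form $\theta'$ from $\theta$ by redrawing $\theta_i$ uniformly within its cell. Then $\theta'$ has the same law as $\theta$. Let $\Delta$ be the total weight of the pairs $\{i,j\}$ for which $\theta_j$ lies between $\theta_i$ and $\theta_i'$. The two orders differ exactly on these pairs. Hence, for any orientation, the values of $\mathcal E_i$ under the two orders sum to at least $\Delta$.

A comparison on one of these pairs contributes $\gamma_l\log\frac{1+\gamma_l}{1-\gamma_l}\le4\gamma_l^2$ to the Kullback–Leibler divergence. Thus $\mathrm{KL}(P_\theta\|P_{\theta'})\le4\Delta$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Therefore
$$\mathbb E_\theta\mathcal E_i+\mathbb E_{\theta'}\mathcal E_i\ge\tfrac12\Delta e^{-4\Delta}.$$

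Given $u=|\theta_i-\theta_i'|$, we have $\Delta=\sum_jH_{ij}\xi_j$ with independent $\xi_j\sim\mathrm{Bern}(u)$. Using independence, $H_{ij}\le1$, Jensen's inequality and $ud_i\le1$,
$$\mathbb E\big[\Delta e^{-4\Delta}\mid u\big]=\sum_jH_{ij}\,u\,e^{-4H_{ij}}\,\mathbb E\Big[e^{-4\sum_{j'\ne j}H_{ij'}\xi_{j'}}\Bigm|u\Big]\ge e^{-8}ud_i .$$
Now $\mathbb Eu=1/(3q)$ and $d_i/q\ge\frac12\min\{d_i,1\}$. So the Bayes risk of $\mathcal E_i$ is at least $e^{-8}\min\{d_i,1\}/24$. Summing over $i$ shows that the Bayes risk of $\mathcal E$ is at least $e^{-8}\nu/48$. ∎

**Proof of Theorem 3.** Fix $\pi$ and let $p=\mathrm{err}_{\mathcal D}(\pi)$. Then $\mathcal E(\pi)=\sum_l\gamma_l^2\xi_l$ with independent $\xi_l\sim\mathrm{Bern}(p)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb Ee^{-\mathcal E(\pi)}=\prod_l\big(1-p(1-e^{-\gamma_l^2})\big)\le e^{-pG/2}.$$
By Markov's inequality, $\mathcal E(\pi)\ge pG/2-\log(n!/\delta)$ except with probability $\delta/n!$. A union bound over rankings proves the first claim. For the second, apply Theorem 1 conditionally on the pairs, and note that $\log(n!/\delta)\lesssim B$. ∎

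**Proof of Theorem 4.**

*Step 1. One candidate is accurate.* If $\gamma<1/L$, then every ranking has loss at most $G\le1$. Otherwise, let $\gamma'=\lfloor\gamma L\rfloor/L$, so that $\gamma/2\le\gamma'\le\gamma$ and $\gamma-\gamma'\le1/L$. Let $\pi'$ be the candidate for this guess.

Compare the laws of the reports under $\gamma$ and under $\gamma'$. A correct report has likelihood ratio $(1+\gamma\omega_l)/(1+\gamma'\omega_l)\le1+1/L$. An incorrect report has ratio at most $1$. Hence every event is at most $e$ times as likely under $\gamma$ as under $\gamma'$. Moreover, the loss with weights $\gamma^2\omega_l^2$ is at most four times the loss with weights $\gamma'^2\omega_l^2$. Theorem 1 now gives $\mathcal E(\pi')\lesssim B$ with probability at least $1-e\delta$.

*Step 2. Selection preserves accuracy.* Let $\pi^\star$ be the true ranking, and put
$$T(\pi)=\gamma\big(Q(\pi)-Q(\pi^\star)\big)=\sum_{l:\ \pi\text{ misorders }(i_l,j_l)}\gamma_ls_lY_l .$$
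Then $\mathbb ET(\pi)=\mathcal E(\pi)$. Let $\ell=\log(2\,n!/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all rankings satisfy
$$|T(\pi)-\mathcal E(\pi)|\le\sqrt{2\ell\,\mathcal E(\pi)}\le\tfrac12\mathcal E(\pi)+\ell .$$
On this event, $T(\widetilde\pi)\le T(\pi')\le\frac32\mathcal E(\pi')+\ell$ and $\min_\pi T(\pi)\ge-\ell$. Therefore
$$\mathcal E(\widetilde\pi)\le3\mathcal E(\pi')+4\ell,\qquad Q(\widetilde\pi)-\min_\pi Q(\pi)\le\frac{\frac32\mathcal E(\pi')+2\ell}{\gamma}.$$
Since $\ell\lesssim B$ and $e+1<4$, the theorem follows. ∎

**Proof of Theorem 5.** *(i)* The domain is finite, so after perturbing $w_0$ we may assume that $\langle w,x\rangle+w_0$ never vanishes. Let $\mathcal A$ consist of the zero vector and the $2n$ signed coordinate vectors. Use a fixed rule to write each input as $x=a-a'$ with $a,a'\in\mathcal A$.

For each $a\in\mathcal A$, create an item $(a,1)$ with score $\langle w,a\rangle+w_0$ and an item $(a,2)$ with score $\langle w,a\rangle$. The true label of $x$ is positive exactly when $(a,1)$ has a higher score than $(a',2)$. Each example is thus a noisy comparison among $4n+2$ items, and Theorem 3 applies.

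*(ii)* Suppose such a learner exists. Put
$$\kappa=\lceil n^{0.49}\rceil,\qquad M=\binom n3,\qquad \alpha=\frac1{20M}\binom\kappa3 .$$
Then $\alpha$ is of order $n^{-1.53}$, and the learner uses $L=O(n^{2.783})$ examples.

Given a hypergraph, assign a sign to each triple. A present triple gets $+1$ with probability $2/3$ and $-1$ otherwise. An absent triple gets $-1$. If a clique $\mathcal K$ is planted, then given $\mathcal K$ the signs are independent, with mean $1/3$ on triples inside $\mathcal K$ and mean $-1/3$ on the others. Identifying triples with their indicator vectors, the signs are noisy labels of $\mathrm{sign}(\sum_{i\in\mathcal K}x_i-5/2)\in\mathcal H_{n,3}$.

Split each sign into $15$ copies by the kernel in Lemma 1, so that each copy has $\gamma=1/45$. Draw $L$ independent uniform triples, and label each draw with an unused copy of its sign. The probability that some triple is drawn $16$ or more times is at most $M(L/M)^{16}=o(1)$. Outside this event, the labels have exactly the law required by the learner. So, with probability at least $2/3-o(1)$, its hypothesis is wrong on at most $\binom\kappa3/20$ triples.

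Let $\widehat{\mathcal K}$ be the set of vertices that lie in at least $\frac12\binom{\kappa-1}2$ triples predicted positive. Every vertex of $\widehat{\mathcal K}\triangle\mathcal K$ lies in at least that many wrongly predicted triples. Counting incidences and using $3\binom\kappa3=\kappa\binom{\kappa-1}2$ gives $|\widehat{\mathcal K}\triangle\mathcal K|\le\kappa/10$. Hence $|\widehat{\mathcal K}|\ge0.9\kappa$, and at least a fraction $0.9$ of $\widehat{\mathcal K}$ lies in $\mathcal K$. For large $n$, the edge density of $\widehat{\mathcal K}$ is then at least $0.9^3-o(1)>0.7$.

The test reports a clique if this procedure finishes within its time bound and finds a set of size at least $0.9\kappa$ and density at least $0.7$. Without a planted clique, Hoeffding's inequality bounds the probability that any such set exists by
$$\sum_{t\ge0.9\kappa}n^t\exp\Big(-0.08\binom t3\Big)=o(1).$$
The two error probabilities sum to at most $1/3+o(1)$, which contradicts Assumption 1. ∎

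### S.2.2 Proof of All Lemmas

**Proof of Lemma 1.** Fix $l$, drop it from the notation, and put $\beta=\gamma/k$. For $z\in\{\pm1\}^k$ and $y\in\{\pm1\}$, let
$$P_\pm(z)=\prod_{t=1}^k\frac{1\pm\beta z_t}2,\qquad K_y(z)=\frac{P_+(z)+P_-(z)}2+\frac y\gamma\cdot\frac{P_+(z)-P_-(z)}2 .$$
Each $K_y$ sums to one. If $\gamma=1$, it is clearly nonnegative. If $\gamma<1$, convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$\frac{|P_+(z)-P_-(z)|}{P_+(z)+P_-(z)}=\tanh\Big(\Big|\sum_tz_t\Big|\operatorname{artanh}\beta\Big)\le\tanh\big(k\operatorname{artanh}(\gamma/k)\big)\le\gamma,$$
so $K_y$ is again nonnegative.

Draw $z$ from $K_Y$. Since $\mathbb EY=\gamma s$, the law of $z$ is $P_+$ when $s=1$ and $P_-$ when $s=-1$. This is the required product law. The value $K_y(z)$ depends on $z$ only through $\sum_tz_t$, so sampling takes polynomial time. Apply this independently to every report. ∎

**Proof of Lemma 2.** Condition on $\mathcal G$, and assume $\|c\|_H>0$, since otherwise the sums vanish. The event $\{e_s=e\}$, and the values read before step $s$ on that event, are determined by entries other than $W_e$. So, given the past and $e_s=e$, the entry $W_e$ has its unconditional law. By (3), for $\lambda>0$, the process
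$$\exp\Big(\lambda\sum_{r\le s}c_{e_r}W_{e_r}-\frac{\lambda^2k^2}8\sum_{r\le s}c_{e_r}^2H_{e_r}\Big)$$
is a nonnegative supermartingale that starts at $1$. The pairs are distinct, so the second sum is at most $\|c\|_H^2$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\max_s\sum_{r\le s}c_{e_r}W_{e_r}\ge x\Big)\le\exp\Big(-\lambda x+\frac{\lambda^2k^2\|c\|_H^2}8\Big).$$
With $x=\tau\|c\|_H/2$ and $\lambda=4x/(k^2\|c\|_H^2)$, the right side equals $e^{-\Lambda}$. The same argument applies to $-c$. ∎

**Proof of Lemma 3.** Condition on $\mathcal U$. For $j\in S$,
$$\widehat\Phi_j(S)-\Phi_j(S)=\sum_{i\in V}W^{(1)}_{ij}-\sum_{i\in V\setminus S}W^{(2)}_{ij}.$$
Both sums use coefficients $\pm1$ on the pairs of $\mathcal U$ that contain $j$, and $0$ elsewhere. Thus $\|c\|_H^2=D_j$.

The first sum is over a fixed set, so Lemma 2 applies. For the second, let $\mathcal G$ be generated by $\mathcal U$ and copy 1. When an item $u$ is removed, read the copy-2 entries of the pairs joining $u$ to the remaining items, in a fixed order. Each removal is determined by $\mathcal G$ and the entries already read. While $j\in S$, the second sum is a partial sum along this reading order, so Lemma 2 applies again.

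By a union bound, with probability at least $1-4ne^{-\Lambda}$,
$$|\widehat\Phi_j(S)-\Phi_j(S)|\le\tau\sqrt{D_j}$$
for every set $S$ reached during the pass and every $j\in S$.

On this event, let $j^\star$ be the first element of $S$ in the true order. Then $\Phi_{j^\star}(S)=0$, so the criterion of the first pass is nonpositive at $j^\star$. It is therefore nonpositive at the item $i$ that is removed. This gives $\Phi_i(S)\le2\tau\sqrt{D_i}$. At that step, $S=\{j:\sigma(j)\ge\sigma(i)\}$, and hence $\Phi_i(S)=\sum_{j\in S}A_{ji}=\sum_jX_{ij}$. ∎

**Proof of Lemma 4.**

*Step 1. Half of the weight is decided.* Fix $i$. The quantity $C_{iu}$ is nondecreasing in $\rho(u)$, so the undecided pairs in row $i$ of $F$ form an initial segment in the order $\rho$. If this segment is nonempty, its weight equals $C_{iu}$ for its last element $u$, which is less than $D_i/4$. Each pair of $\mathcal U$ appears in exactly one row. The undecided weight is thus at most $\sum_iD_i/4$, which is half of the weight of $\mathcal U$.

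*Step 2. The estimates are accurate.* Condition on $\mathcal U$ and on copies 1 and 2. This fixes $F$ and $X$. For $F_{iu}>0$ and $t\in\{3,4\}$, we have $\widehat X^{(t)}_{iu}-X_{iu}=W^{(t)}_{ui}$.

The error $\widehat\Psi_j(S)-\Psi_j(S)$ consists of a copy-3 sum and a copy-4 sum. In both, the pair $(i,u)$ has a coefficient of magnitude $F_{ij}/D_i$. Since $\sum_uF_{iu}\le D_i$ and $F_{ij}\le\tau^2$,
$$\|c\|_H^2=\sum_i\frac{F_{ij}^2}{D_i^2}\sum_uF_{iu}\le\sum_i\frac{F_{ij}^2}{D_i}\le\tau^2\mu_j .$$
The copy-3 sum is over a fixed set. For the copy-4 sum, include copy 3 in $\mathcal G$, and read the entries of the pairs $(i,u)$ with $F_{iu}>0$ just after $u$ is removed. Each pair is read once, and each removal is determined by $\mathcal G$ and the entries already read. So Lemma 2 applies to both sums.

The error $\widehat b_j-b_j$ is a copy-3 sum over a fixed set, with
$$\|c\|_H^2=\sum_i\frac{4\tau^2}{D_i}F_{ij}=4\tau^2\mu_j .$$
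We have applied Lemma 2 three times for each $j$. With probability at least $1-6ne^{-\Lambda}$, it follows that
$$|\widehat\Psi_j(S)-\Psi_j(S)|\le\tau^2\sqrt{\mu_j}\quad\text{and}\quad|\widehat b_j-b_j|\le\tau^2\sqrt{\mu_j} \tag{S1}$$
for every set $S$ reached during the second pass and every $j\in S$. From now on, assume (S1) and the conclusion of Lemma 3. Together they hold with probability at least $1-10ne^{-\Lambda}$.

*Step 3. Some item always passes the test.* Let $j^\star$ be the first element of $S$ in the true order. Suppose $\sum_{u\in S}X_{iu}>0$. Then some $u\in S$ satisfies $u\prec i$. By transitivity, $j^\star\prec i$, and so $F_{ij^\star}=X_{ij^\star}$. Using Lemma 3,
$$\Psi_{j^\star}(S)=\sum_i\frac{X_{ij^\star}}{D_i}\sum_{u\in S}X_{iu}\le\sum_i\frac{2\tau}{\sqrt{D_i}}X_{ij^\star}=b_{j^\star}.$$
By (S1), the criterion of the second pass is nonpositive at $j^\star$. It is therefore nonpositive at the item that is removed. Write $S_j=\{u:\rho(u)\ge\rho(j)\}$ for the set from which $j$ is removed. Applying (S1) once more gives
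$$\Psi_j(S_j)\le b_j+4\tau^2\sqrt{\mu_j}\quad\text{for every }j\in V. \tag{S2}$$

*Step 4. Few errors are committed.* By Lemma 3,
$$\sum_jb_j=\sum_i\frac{2\tau}{\sqrt{D_i}}\sum_jX_{ij}\le4\tau^2|V|.$$
Also $\sum_j\mu_j\le|V|$, so $\sum_j\sqrt{\mu_j}\le|V|$ by the Cauchy–Schwarz inequality. Summing (S2) over $j$ and exchanging the order of summation yields
$$8\tau^2|V|\ \ge\ \sum_j\Psi_j(S_j)=\sum_{i,u}\frac{X_{iu}}{D_i}\sum_{j:\rho(j)\le\rho(u)}F_{ij}=\sum_{i,u}X_{iu}\frac{C_{iu}}{D_i}\ \ge\ \frac14\sum_{(i,u):\,C_{iu}\ge D_i/4}X_{iu}.$$
The last sum is the weight of the pairs decided incorrectly in the round. It is therefore at most $32\tau^2|V|$. ∎
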